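# A Short Analysis of One-Variable Pattern Learning in Linear Average Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reischuk and Zeugmann state that one algorithm learns all one-variable pattern languages from random positive examples in *linear expected total learning time*, whenever the distribution of the substitutions meets four assumptions. We show that this needs a correction: two different patterns can produce identically distributed examples while all four assumptions hold.

We give an elementary proof of a corrected theorem. One learner achieves linear expected time whenever, in addition, two different substitutions of equal length can occur. It also succeeds on every remaining distribution, unless that distribution belongs to a pair that no learner can handle. If the learner may know two integers depending on the distribution, there is no exception. The proofs use no factorizations of strings, and the moment assumption on symmetries is dropped.

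## 1. INTRODUCTION

Pattern languages were introduced by Angluin [1]. A one-variable pattern such as $axbx$ describes all strings obtained by replacing $x$, at each occurrence, by the same nonempty string. These languages can be learned in the limit from positive data in the sense of Gold [5]. To judge the efficiency of a learner one counts all its steps up to convergence (cf. [2]). An adversary can make this *total learning time* arbitrarily large, so one studies its expectation on random examples.

We recall the closest earlier work. Angluin [1] computes descriptive one-variable patterns in polynomial time. Lange and Wiehagen [7] compare examples of equal length position by position, but need shortest examples in order to converge. Erlebach *et al.* [3] obtain expected total time $O(n^2\log n)$ for targets of length $n$. The main theorem of Reischuk and Zeugmann [9, Theorem 1] asserts the optimal order $O(n)$. Their proof develops factorizations of strings along symmetries, fast routines for computing them, and three notions of compatibility. We know of no simpler proof in the literature.

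In [9] a single learner is claimed to serve all distributions that meet the assumptions. *In this form the theorem is false*, as the short example in Section 6 shows. We prove two substitutes. Theorem 1 keeps the single learner, and loses a distribution only if it belongs to a pair for which the claim is impossible. Theorem 2 keeps all distributions and lets the learner depend on two integers.

Our proof rests on a simple observation. Two examples whose substitutions begin with different letters reveal the pattern, once the *lengths* of these substitutions are known. Suitable lengths depend on the distribution and not on the target. So we do not compute them; in round $g$ we try all lengths up to $g$. This costs a polynomial factor in $g$, while the probability of still needing round $g$ is exponentially small.

Several ingredients are borrowed. The joint scan of two examples, and the roles of the common prefix, the common suffix and a nonsymmetric substitution, come from [9] (see also [7]). The membership test by counting lengths goes back to [1]. Preferring a simplest consistent hypothesis and arguing with a characteristic sample are ideas of Gold [5, 6]. Limiting a search by the amount of data received is a standard device (cf. [8]). The index argument in Lemma 2 is in the spirit of Fine and Wilf [4].

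## 2. PRELIMINARIES

Let $\Sigma$ be a finite alphabet with at least two letters $a,b$. A *pattern* is a nonempty string $\pi$ over $\Sigma\cup\{x\}$. We write $\pi(z)$ for the result of replacing every $x$ by the *substitution* $z\in\Sigma^+$, and set $L(\pi)=\pi(\Sigma^+)$. Different patterns generate different languages [1].

A *border* of a string $z$ is a nonempty proper prefix that is also a suffix. A *symmetry* is a border of length at most $|z|/2$, and $sym(z)$ is the number of symmetries. A shortest border cannot overlap itself, since the overlap would be a shorter one. Hence a string has a border iff it has a symmetry.

Let $\mu$ be a distribution on $\Sigma^+$ with range $R=\{z\mid\mu(z)>0\}$, and let $Z,Z_1,Z_2,\dots$ be independent with distribution $\mu$. In round $g$ the learner reads $X_g=\pi(Z_g)$ and outputs a pattern. It runs on a random access machine. Reading $X_g$ takes $|X_g|$ steps, and operations on letters, positions and counters have unit cost.

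**Definition 1.** The *total learning time* is the number of steps up to the end of the first round from which on all outputs equal the target $\pi$. It is infinite if there is no such round. A learner is *linear for* $\mu$ if there is a constant $C$, depending on $\mu$, such that its expected total learning time is at most $C|\pi|$ for every $\pi$.

This order is optimal, since $|X_1|\ge|\pi|$.

## 3. ASSUMPTIONS ON THE SUBSTITUTIONS

The assumptions of [9] are:

1. $E[|Z|]<\infty$.
2. $p_0:=\max_{|\phi|>1}\Pr[Z\in L(\phi)]<1$, where $\phi$ ranges over patterns.
3. $E[|Z|\cdot sym(Z)]<\infty$.
4. $p_{\rm sym}:=\Pr[Z\text{ has a symmetry}]<1$.

Let $p$ be the largest probability with which a fixed letter begins $Z$, or with which a fixed letter ends $Z$. Assumption 2 is used in [9] in the form $p<1$. The deduction given there overlooks one-letter substitutions: for $R=\{a,aa\}$ we have $p_0<1=p$, and $ax$ and $xa$ yield the same examples. We therefore regard $p<1$ as part of Assumption 2, as was evidently intended.

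**Definition 2.** A set $S\subseteq\Sigma^+$ is *rich* if it contains two strings with different first letters, two strings with different last letters, and a string without border. Its *height* is the least $h$ such that its strings of length at most $h$ already form a rich set.

A distribution is *admissible* if $E[|Z|]<\infty$ and its range is rich. It is *thin* if its range contains at most one string of each length.

Admissibility is equivalent to Assumptions 1, 2 and 4. Indeed, $R$ is rich iff $p<1$ and $p_{\rm sym}<1$. Moreover $p_0\le\max\{p,p_{\rm sym}\}$, because a pattern of length greater than 1 begins with a letter, ends with a letter, or generates only strings with a symmetry. Our learners will not need Assumption 3.

## 4. COMPARING TWO EXAMPLES

For strings $Y,Y'$ and integers $k,\ell\ge1$, the following scan writes a pattern $\mathrm{Merge}(Y,Y',k,\ell)$. It repeats one step until $Y$ or $Y'$ is exhausted:

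- If $Y$ and $Y'$ begin with the same letter, write that letter and remove it from both.
- Otherwise write $x$, and remove the first $k$ letters of $Y$ and the first $\ell$ letters of $Y'$ (or as many as remain).

**Lemma 1.** *If $u$ and $v$ begin with different letters, then $\mathrm{Merge}(\pi(u),\pi(v),|u|,|v|)=\pi$.*

*Proof.* The strings $\pi(u)$ and $\pi(v)$ begin with different letters iff $\pi$ begins with $x$. So the first step writes the first symbol of $\pi$ and removes exactly its two images. The claim follows by induction. ∎

The next lemma contains the combinatorics needed for uniqueness.

**Lemma 2.** *Let $\pi,\psi$ be patterns containing $x$, and let $S,S'$ be rich sets with $\pi(S)=\psi(S')$. For $z\in S$ define $z'\in S'$ by $\pi(z)=\psi(z')$.*

(1) *Either $z=z'$, or the shorter of the two is a border of the longer.*

(2) *If $S$ contains two different strings of equal length, then $\pi=\psi$.*

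*Proof.* By richness, the part of either pattern before its first $x$ is the longest common prefix of $\pi(S)$. Likewise, the part after its last $x$ is the longest common suffix. Cancelling these parts, we may assume that both patterns begin and end with $x$. Then $z$ and $z'$ are both prefixes and suffixes of the same string, which gives (1).

Let $\pi$ have $r$ occurrences of $x$ and $c$ letters, and define $r',c'$ for $\psi$ in the same way. Then

$$c+r|z|=c'+r'|z'|\qquad\text{for all }z\in S.\tag{$*$}$$

Let $u\ne v$ in $S$ have equal length. Then $u'\neq v'$ have equal length too. The hypothesis of (2) is thus symmetric, and we may assume $r\le r'$. We claim that $c\le c'$.

Suppose that $u,v$ differ in $m$ positions and $u',v'$ in $m'$ positions. Then $\pi(u)$ and $\pi(v)$ have $N=rm=r'm'$ mismatches. For $0<i<N$, let $d_i$ be the number of positions strictly between mismatches $i$ and $i+1$. Let $e$ be the total number of positions before the first and after the last mismatch.

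If $m\nmid i$, mismatches $i$ and $i+1$ come from the same occurrence of $x$ in $\pi$, and $d_i$ depends only on $i\bmod m$. If $m\mid i$, they come from consecutive occurrences, between which $\pi$ has exactly $d_i-e$ letters. The same holds for $\psi$ and $m'$. Hence

$$c=\sum_{m\mid i}(d_i-e),\qquad c'=\sum_{m'\mid i}(d_i-e),$$

where the sums have $r-1$ and $r'-1$ nonnegative terms, respectively.

Let $i$ be an index of the first sum only, let $i'$ be an index of the second sum only, and put $j=(i+i')\bmod N$. Then

$$j\equiv i\not\equiv0\pmod{m'}\qquad\text{and}\qquad j\equiv i'\not\equiv0\pmod m,$$

so $d_i=d_j=d_{i'}$. Thus, after the common indices are cancelled, each remaining term of the first sum equals each remaining term of the second. The second sum has at least as many terms, which proves $c\le c'$.

Now take $z\in S$ without border. By (1) we have $|z|\le|z'|$, so $(*)$ forces $c=c'$ and $r=r'$. By $(*)$ and (1), it follows that $z=z'$ for *all* $z\in S$. Two strings of $S$ begin with different letters, so Lemma 1 yields $\pi=\psi$. ∎

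## 5. LEARNING ONE-VARIABLE PATTERNS

### 5.1. *The Algorithm*

A pattern $\psi$ containing $x$ *explains* a set $A$ of examples if $A=\psi(S)$ for a rich set $S$. This set is unique, and its height is called the *height* of the explanation.

> **Round $g$.** Read $X_g$ and let $A=\{X_1,\dots,X_g\}$.
>
> Form the candidates $\mathrm{Merge}(X_i,X_j,k,\ell)$ for all $1\le i,j,k,\ell\le g$.
>
> If some candidate explains $A$ with height at most $g$, output the first one of least height. Otherwise output $X_1$.

By Lemma 1, every explanation of height at most $g$ is among the candidates. A target without $x$ is output in every round, since a set with one element has no explanation.

### 5.2. *Proof of Correctness*

Fix an admissible $\mu$, and let $h$ be the height of its range $R$.

**Definition 3.** A finite nonempty set $F\subseteq R$ is *decisive* for a learner if, for every target $\pi$, the learner outputs $\pi$ in each round $g\ge h$ with $F\subseteq\{Z_1,\dots,Z_g\}$.

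**Lemma 3.** *If $\mu$ is not thin, the algorithm has a decisive set of at most seven strings.*

*Proof.* Let $F$ consist of at most five strings of $R$ that form a rich set of height $h$, together with two different strings of $R$ of equal length. Once $F$ has occurred and $g\ge h$, a target containing $x$ explains $A$ with height $h$. By Lemma 2 it is the only explanation. ∎

For distributions that are not thin, the correctness proof is complete. The next lemma describes what can go wrong for the others. Call an admissible $\mu'$ a *rival* of $\mu$ if no learner whatsoever is linear for both $\mu$ and $\mu'$.

**Lemma 4.** *If the algorithm has no decisive set for $\mu$, then $\mu$ has a rival.*

*Proof.* By Lemma 3, $R$ can be listed as $z_1,z_2,\dots$ with strictly increasing lengths. Let $F_j$ consist of the first $j$ strings, or of all of them if there are fewer. Note that $F_h$ contains all strings of $R$ of length at most $h$.

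For each $j\ge h$, the set $F_j$ is not decisive. So for some target $\pi_j$, the algorithm outputs a pattern $\psi_j\ne\pi_j$ in a round $g\ge h$ in which the substitutions drawn so far form a set $T_j\supseteq F_j$. Since $\pi_j$ is an explanation of height $h$, the output $\psi_j$ is an explanation of height at most $h$. Define $f_j$ on $T_j$ by

$$\pi_j(z)=\psi_j(f_j(z)).$$

By $(*)$, $|f_j(z)|$ is a strictly increasing affine function of $|z|$. Hence only the strings of $F_h$ can have images of length at most $h$, and so $f_j(F_h)$ is rich. A rich set has at least two elements, so $|f_j(z_1)|<|f_j(z_2)|\le h$. The slope of the affine function is therefore less than $h$, and

$$|f_j(z)|\le h+h(|z|-|z_1|)\le h|z|.$$

Thus for each $z$ only finitely many values $f_j(z)$ are possible. By diagonalization, pass to a subsequence along which $f_j(z)$ is eventually a constant $f(z)$, for every $z\in R$. Let $\mu'$ be the distribution of $f(Z)$. It is admissible, because $f(F_h)$ is rich and $|f(Z)|\le h|Z|$.

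Suppose that some learner is linear for both $\mu$ and $\mu'$, with constant $C$. Each round costs at least the length of the target, so the expected number of rounds until convergence is at most $C$. Fix $g\ge4C$. By Markov's inequality, the output of round $g$ is wrong with probability at most $1/4$, for every target and both distributions.

Now run this learner on $(\pi_j(Z_i))_{i\le g}$ and on $(\psi_j(f(Z_i)))_{i\le g}$. These are random inputs for $(\pi_j,\mu)$ and $(\psi_j,\mu')$, respectively. Along the subsequence, they coincide with probability tending to 1. Whenever they coincide, one of the two runs is wrong in round $g$. But this has probability at most $1/2$, a contradiction. ∎

### 5.3. *Complexity Analysis*

Put $n=|\pi|$ and $\Lambda_g=|X_1|+\dots+|X_g|$. Each candidate is built in $O(\Lambda_g)$ steps. If it contains $x$, the length of an example determines the length of the only possible substitution. This substitution is read off at the position of the first $x$ and verified in one pass. Only substitutions $z$ with $|z|\le g$ need a border test, and trying all border lengths costs $O(g|z|)$. Trying the heights $1,\dots,g$ costs another $O(g^2)$. So each of the $g^4$ candidates takes $O(g\Lambda_g)$ steps, and round $g$ takes $O(g^5\Lambda_g)$.

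**Lemma 5.** *A learner that takes $O(g^5\Lambda_g)$ steps in round $g$ and has a decisive set $F$ is linear for $\mu$. Its expected number of rounds until convergence is bounded independently of the target.*

*Proof.* Let $\delta=\min_{z\in F}\mu(z)$, and let $G$ be the first round $g\ge h$ by which all of $F$ has occurred. The learner has converged by round $G$, and

$$\Pr[G>g]\le|F|(1-\delta)^g\qquad\text{for }g\ge h.$$

In particular, $E[G]\le h+|F|/\delta$.

Let $g>h$ and $i\le g$. If $G\ge g$, then some string of $F$ is missing from the substitutions $Z_j$ with $j<g$ and $j\ne i$. The latter event is independent of $Z_i$ and has probability at most $|F|(1-\delta)^{g-2}$. Since $|X_i|\le n|Z_i|$, we get

$$E\big[|X_i|\cdot\mathbf 1_{G\ge g}\big]\le n\,E[|Z|]\cdot|F|(1-\delta)^{g-2}.$$

Summing over $i$ and $g$ bounds the expected total learning time by

$$O\Big(n\,E[|Z|]\cdot\Big(h^7+|F|\sum_{g>h}g^6(1-\delta)^{g-2}\Big)\Big)=O(n).\qquad∎$$

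Lemmas 3, 4 and 5 together give our main result.

**Theorem 1.** *Let $\mu$ be admissible. The algorithm of Section 5.1, which knows nothing about $\mu$, exactly identifies every one-variable pattern in an expected constant number of rounds and in linear expected total learning time, unless $\mu$ both is thin and has a rival.*

### 5.4. *Learning with Two Known Lengths*

A little prior knowledge removes the exception. Here only Lemmas 1 and 5 are needed.

**Theorem 2.** *For every admissible $\mu$ there is a learner that is linear for $\mu$. It depends on $\mu$ only through two integers.*

*Proof.* Order strings by length, and lexicographically within each length. Let $u$ be the least string of $R$, and let $v$ be a shortest string of $R$ with a different first letter. The learner knows $k=|u|$ and $\ell=|v|$.

In each round it takes the least example $Y$ seen so far. Among the examples whose common prefix with $Y$ is shortest, it takes a shortest one $Y'$. It outputs $\mathrm{Merge}(Y,Y',k,\ell)$. This takes $O(\Lambda_g)$ steps, and it is always correct for targets without $x$.

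For any other target, the map $z\mapsto\pi(z)$ preserves the order. So once $u$ and $v$ have occurred, $Y=\pi(u)$. The examples having the shortest common prefix with $Y$ are then those whose substitution begins with a different letter than $u$. Hence the substitution of $Y'$ has length $\ell$. By Lemma 1, $\{u,v\}$ is decisive, and Lemma 5 applies. ∎

## 6. INDISTINGUISHABLE PATTERNS

We now show that a single learner must admit exceptions.

**Theorem 3.** *There are patterns $\pi\ne\psi$ and distributions $\mu,\mu'$, both satisfying Assumptions 1 through 4, such that $(\pi,\mu)$ and $(\psi,\mu')$ produce identically distributed examples. Hence no learner identifies both with probability greater than $1/2$, whatever its running time.*

*Proof.* Put

$$t=ababaab,\qquad v=b\;t\;aa\;t\;babaa,$$

$$\pi=xx\;aa\;v\;baba\;x,\qquad\psi=xx\;aa\;x\;baba\;x.$$

Clearly $\pi(v)=\psi(v)$. Moreover,

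$$\pi(ab)=(abab\,aa\,b)\;t\;aa\;t\;baba\;(a\,baba\,ab)=t\;t\;aa\;t\;baba\;t=\psi(t).$$

Let $\mu$ be uniform on $\{ab,v\}$ and $\mu'$ uniform on $\{t,v\}$. Then the examples have the same distribution.

Both ranges are finite, so Assumptions 1 and 3 hold. It remains to check that they are rich. The strings $ab$ and $t$ begin with $a$ and end with $b$, whereas $v$ begins with $b$ and ends with $a$. The string $v$ has length 22 and has the letter $b$ exactly at positions

$$1,\ 3,\ 5,\ 8,\ 12,\ 14,\ 17,\ 18,\ 20.$$

So its prefix $babab$ occurs nowhere else, which excludes borders of length at least 5. Its suffixes $a$, $aa$, $baa$, $abaa$ are not prefixes. Thus $v$ has no border. ∎

The step of [9] that fails is its Lemma 11, which identifies the pattern derived from two compatible examples with the target. For the target $\psi$, the shortest symmetries $ab$ and $v$ of the two examples lead to $\pi$ instead.

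*Remark 1.* The number of rounds cannot be bounded in terms of $p$ and $p_{\rm sym}$ alone, as in formula (1) of [9], even for distributions that are not thin. Mix each of $\mu,\mu'$ above with the uniform distribution on $\{a,b\}$, giving the latter weight $\eta$. Then $p,p_{\rm sym}\le1/2$, but the first $g$ examples can be coupled to coincide with probability at least $(1-\eta)^g$. So every learner needs $\Omega(1/\eta)$ expected rounds on one of the two instances. A further parameter, such as $\delta$ in Lemma 5, is therefore unavoidable.

*Remark 2.* If $\mu$ satisfies Assumption 3, so does the rival built in Lemma 4. Hence every distribution of [9] that our algorithm loses is part of a counterexample within the class of [9].

Since $y=f(z)$ has length at most $h|z|$, it suffices to show $sym(y)<hi$ for $i=sym(z)+1$. This is clear if $y$ equals $z$ or is a border of $z$. Otherwise $z$ is a border of $y$, by Lemma 2(1). Let $0=b_0<b_1<\cdots$ be the lengths of the strings that are both prefix and suffix of $y$. The difference $b_q-b_{q-1}$ is the least period of the prefix of length $b_q$, so it is nondecreasing in $q$. Also $b_i>|z|/2$. Thus $sym(y)\ge hi$ would give $|y|/2\ge b_{hi}\ge h\,b_i>h|z|/2$, which is impossible.

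## 7. CONCLUSIONS

Linear expected learning time follows from one scan, one count of mismatches and one convergent series. For a single learner this covers all admissible distributions that are not thin, including all length-uniform ones of finite mean. A compactness argument covers every thin distribution without a rival. Theorem 3 shows that the unrestricted statement cannot be proved.

The simplicity has a price. Our learners store all examples, whereas the learner of [9] keeps only a few strings, and our constants are large. We have not treated empty substitutions. It also remains open to describe explicitly which thin distributions have a rival, and in particular whether such a distribution can have infinite range.
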